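# The Price of a Loss Function in Aleatoric Uncertainty Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Aleatoric uncertainty is usually learned by choosing a loss and minimizing its empirical average over mean and variance functions, with the variance confined to an interval $[m,M]$. We ask whether a good choice of loss can make the width of this interval irrelevant, and we show that it cannot. For classes of pseudo-dimension $d$ and noise of at most $\sqrt K$ standard deviations, the minimax relative error is of order $r_n=\frac{Kd}{n}\log(e+\frac{n}{Kd})$, however large $M/m$ is. The best worst-case error of empirical risk minimization, over *all* loss functions, is of order $r_n\log(M/m)$. (Both errors are capped at one.) The Gaussian negative log-likelihood attains the second rate, so it is an optimal loss. The first rate is attained by a min-max estimator in which each of two competing hypotheses sets the variance floor of the other. This estimator needs only bounded kurtosis. An unbounded gap between the two approaches persists for exactly Gaussian noise, and for losses and penalties tailored to the hypothesis class.

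## 1 INTRODUCTION

A predicted variance is useful when it is correct up to a small *factor*, both where the noise is tiny and where it is large. Consider the heteroscedastic model

$$Y=\mu^\star(X)+\sqrt{v^\star(X)}\,U,\qquad \mathbb E[U\mid X]=0,\quad \mathbb E[U^2\mid X]=1. \tag{1}$$

Zhang et al. (2023) studied the recovery of $v^\star$ by empirical risk minimization (ERM) over classes of finite pseudo-dimension, with variances in $[m,M]$. They analyzed two losses: the Gaussian negative log-likelihood (NLL), and the mean squared error (MSE) of the squared residual. Their bounds favor NLL at low variances and MSE at high variances, and they suggested combining the two to obtain accuracy over the whole range. Their sample size for NLL grows like $m^{-12}$ as the floor $m$ decreases.

Where does the dependence on the range come from? It could be caused by the analysis, by these two losses, by the use of any loss, or by the statistical problem. We separate these possibilities. Once the tails of the standardized noise $U$ are controlled, the problem has no dependence on $M/m$, while minimizing a loss costs a factor of exact order $\log(M/m)$.

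**Summary of Contributions.**

- Joint NLL minimization has relative error $O(r_n\log(M/m))$, and every loss has worst-case error at least of this order, even when the mean is known (Theorems 1 and 2). The lower bound assumes no convexity, smoothness or propriety, and the loss may depend on $n,d,K,m,M$.
- A *relative* variance floor removes the factor and attains the minimax rate (Theorem 3). It needs no bound on the mean or variance, no model for the noise law, and no sample splitting.
- The range remains costly for every loss when the noise is exactly Gaussian (Theorem 4). On one explicit class of pseudo-dimension at most two, it is costly for every additive criterion, including penalized ones (Theorem 5).

## 2 RELATED WORK

### 2.1 Likelihood and Moment Matching

The closest works are Zhang et al. (2023) and Zhang et al. (2025). The latter improves the rate for the variance function from $n^{-1/2}$ to $n^{-1}$, up to logarithms, in bounded regression. Madrid Padilla et al. (2024) analyze two-stage variance estimators over general classes and ReLU networks. Gendre (2008) estimates both functions in a Gaussian model with replicated observations, with constants polynomial in the variance ratio. These works analyze particular estimators and do not optimize over the loss.

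That a Gaussian likelihood rewards a collapsing variance is classical (Kiefer and Wolfowitz, 1956). For mixtures, Hathaway (1985) prevents this by constraining the variance ratios *within* a hypothesis. Our floor acts *between* two hypotheses and leaves the class unrestricted.

### 2.2 The Choice of Loss

Patton (2011) characterizes the losses that rank variance forecasts correctly in expectation. Bolin and Wallin (2023) study scale invariance and robustness of scoring rules, and mention tying a truncation level to a reference forecast. These results do not concern sample complexity over a class. Finite-sample suboptimality of ERM is known for specified losses (Lecué, 2007), and a change of loss sometimes repairs it (Foster and Krishnamurthy, 2021). We know of no earlier lower bound for variance recovery that separates all losses from the minimax rate.

### 2.3 Estimation by Pairwise Comparison

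We take the min-max form of our estimator, with truncated loss differences, from Audibert and Catoni (2011) and from $\rho$-estimation (Baraud et al., 2017); see also Lugosi and Mendelson (2016). Baraud and Maillard (2025) and Li and Jun (2025) use pairwise comparisons to estimate the mean under heteroscedastic noise.

The closest range-free result is due to Baraud and Chen (2020), who obtain Hellinger risk of order $(d/n)\log(n/d)$ in one-parameter exponential families. This covers Gaussian noise with known mean. In Theorem 3 both functions are unknown, and the noise law is unknown and may vary with $x$.

## 3 PRELIMINARIES

**Notation.** We write $P$ and $P_n$ for the population and empirical averages of functions of $Z=(X,Y)$, based on $n$ i.i.d. observations. Clipping is denoted by $[q]_b=(-b)\vee(q\wedge b)$. The letters $c,C$ denote positive universal constants that may change between occurrences, and $\asymp$ means equality up to such constants. Functions and suprema are assumed measurable.

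**Problem Setup.** A hypothesis is a pair $\theta=(\mu,v)\in\Theta=\mathcal F_\mu\times\mathcal F_v$, with $\mu$ real-valued and $v$ positive. Fix $K\ge2$ and an integer $d\ge1$.

**Assumption 1.** *Model (1) holds with $\theta^\star=(\mu^\star,v^\star)\in\Theta$ and $\mathbb E[U^4\mid X]\le K$. The pseudo-dimensions satisfy $d_P(\mathcal F_\mu)+d_P(\mathcal F_v)\le d$.*

**Assumption 2.** *Assumption 1 holds, $U^2\le K$ almost surely, and all $v\in\mathcal F_v$ take values in $[m,M]$, where $M\ge 2m>0$.*

The assumptions of Zhang et al. (2023) give $U^2\le M/m$. Keeping $K$ as a separate parameter distinguishes the shape of the noise from its scale. Put

$$r_n=\frac{Kd}{n}\log\Big(e+\frac n{Kd}\Big),\qquad r_{n,\delta}=r_n+\frac{K\log(1/\delta)}n,\qquad L=2\vee\log\frac Mm .$$

We measure the **relative error**

$$\mathcal E(\theta)=\mathbb E_X\left[1\wedge\left(\frac{(\mu-\mu^\star)^2}{v^\star}+\log^2\frac{v}{v^\star}\right)\right].$$

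An equivalent of its variance part appears as an intermediate quantity in the NLL proof of Zhang et al. (2023). Since $1-e^{-|s|}\le 1\wedge|s|$, it controls both of their error measures when variances lie in $[m,M]$:

$$\mathbb E_X(v-v^\star)^2\le M^2\,\mathcal E(\theta),\qquad \mathbb E_X(1/v-1/v^\star)^2\le m^{-2}\,\mathcal E(\theta). \tag{2}$$

A **loss** is any real-valued Borel function $\ell(v,\mu,y)$ of three scalars. Examples are

$$\ell_{\rm NLL}=\log v+\frac{(y-\mu)^2}{v},\qquad \ell_{\rm MSE}=\big(v-(y-\mu)^2\big)^2,$$

and any mixture of the two with weights depending on $v$.

Let $\mathcal E_\ell$ be the supremum of $\mathcal E(\theta)$ over the minimizers of $\sum_i\ell(v(X_i),\mu(X_i),Y_i)$ in $\Theta$, or zero if there are none. Thus a guarantee for ERM must hold for every minimizer. Some such convention is necessary, since with $\ell\equiv0$ a tie-breaking rule could implement any estimator.

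### 3.1 Complexity of Function Classes

The pseudo-dimension $d_P(\mathcal F)$ is the VC-dimension of the sets $\{(x,t):f(x)>t\}$, $f\in\mathcal F$. It does not increase under $f\mapsto\phi(\cdot,f(\cdot))$ if each $\phi(x,\cdot)$ is monotone. Indeed, a shattering involves finitely many functions, and on these each threshold can be pulled back through $\phi(x,\cdot)$.

The Rademacher average is $\mathcal R_n(\mathcal G)=\mathbb E\sup_{f\in\mathcal G}n^{-1}\sum_i\epsilon_if(Z_i)$, with independent uniform signs $\epsilon_i$. We use two known results.

**Lemma 1** (Haussler, 1995). *Let $\mathcal F$ take values in $[-3,3]$, with $d_P(\mathcal F)\le d$. For every probability measure $\rho$ and every $\varepsilon>0$, $\mathcal F$ can be partitioned into at most $\exp(Cd\log(e+1/\varepsilon))$ sets of $L_1(\rho)$-diameter at most $\varepsilon$.*

**Lemma 2** (Bartlett et al., 2005, Theorem 3.3). *Let $\mathcal G$ take values in $[-1,1]$, with $Pf^2\le2Pf$ for all $f\in\mathcal G$. Let $\psi\geq0$ be nondecreasing, with $\psi(r)/\sqrt r$ nonincreasing and with positive fixed point $r^*$. Suppose that $2\mathcal R_n\{f\in\mathcal G:Pf^2\le r\}\le\psi(r)$ for all $r>0$. Then, with probability at least $1-\delta$, all $f\in\mathcal G$ satisfy*

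$$Pf\le2P_nf+C\big(r^*+\log(1/\delta)/n\big).$$

## 4 MAIN RESULTS

Both upper bounds come from one comparison. For $\lambda\ge2$, with all functions evaluated at $x$, define

$$D_\lambda(\theta,\theta')=\ell_{\rm NLL}\big(v\vee e^{-\lambda}v',\mu,y\big)-\ell_{\rm NLL}\big(v'\vee e^{-\lambda}v,\mu',y\big),\qquad T_\lambda=[D_\lambda]_{40K\lambda}.$$

Each variance is floored at a fraction of its competitor's. Both $D_\lambda$ and $T_\lambda$ are antisymmetric in $(\theta,\theta')$.

**A Road Map.** To distinguish variance $v$ from $2v$, a loss must reward $v$ when the residual is zero. These rewards add up over the $\log_2(M/m)$ doublings between $m$ and $M$. One zero residual can therefore outweigh that many ordinary observations at the scale where the loss is least sensitive. This gives the lower bounds. The comparison $D_2$ avoids the problem because its rewards stop accumulating after a constant number of doublings. All proofs are in the appendices.

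**Proposition 1** (Statistical Error of the Comparison). *Under Assumption 1, fix $\lambda\ge2$. With probability at least $1-\delta$, all $\theta\in\Theta$ satisfy*

$$c\,\mathcal E(\theta)\le P_nT_\lambda(\theta,\theta^\star)+C\lambda\, r_{n,\delta}.$$

**Theorem 1** (Risk Bound for NLL). *Under Assumption 2, with probability at least $1-\delta$, every $\widehat\theta\in\Theta$ whose average NLL is within $1/n$ of the infimum satisfies $\mathcal E(\widehat\theta)\le CL\,r_{n,\delta}$.*

**Theorem 2** (Lower Bound for Every Loss). *For all $n,d,K,m,M$ and every loss $\ell$, there are a finite class $\mathcal F_v$ and a distribution satisfying Assumption 2 with $\mathcal F_\mu=\{0\}$, such that*

$$\mathbb E\,\mathcal E_\ell\ge c\,(1\wedge L\,r_n).$$

**Theorem 3** (Risk Bound with a Relative Floor).

*(a) Let $\widehat\theta$ minimize $\theta\mapsto\sup_{\theta'\in\Theta}P_nT_2(\theta,\theta')$ over $\Theta$, up to $1/n$. Under Assumption 1 alone, with probability at least $1-\delta$,*

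$$\mathcal E(\widehat\theta)\le C\,r_{n,\delta}.$$

*(b) For all $n,d,K,m,M$, there is a finite class $\mathcal F_v$ such that every estimator has $\mathbb E\,\mathcal E\ge c(1\wedge r_n)$ for some distribution satisfying Assumption 2 with $\mathcal F_\mu=\{0\}$.*

Integrating the tail bounds answers our question.

**Corollary 1.** *Take suprema over all classes and distributions satisfying Assumption 2, with the classes known to the learner. Uniformly in $n,d,K,m,M$,*

$$\inf_{\text{estimators}}\ \sup\ \mathbb E\,\mathcal E(\widehat\theta)\asymp 1\wedge r_n,\qquad\qquad \inf_{\text{losses }\ell}\ \sup\ \mathbb E\,\mathcal E_\ell\asymp1\wedge\Big(r_n\log\frac Mm\Big).$$

*The loss $\ell_{\rm NLL}$ attains the second rate.*

**Remark 1.** No fixed combination of NLL and MSE improves the worst-case relative error of NLL by more than a constant. Without a floor, every loss has worst-case error bounded away from zero at every sample size, although the problem is learnable at rate $r_n$.

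**Remark 2.** Under the assumptions of Zhang et al. (2023) with $M=1$, Theorem 1 and (2) give squared precision error $\varepsilon$ from $\widetilde O(d\,m^{-3}\varepsilon^{-1})$ samples. Their bound is $O(d\,m^{-12}\varepsilon^{-2})$ and presupposes an accurate mean estimate.

**Remark 3.** If $U^2\le K$, Theorem 3(a) also holds with $D_2$ in place of $T_2$. The estimator then requires no knowledge of $K,d,\delta,m$ or $M$.

The proof of Theorem 2 uses noise with an atom at zero, and it chooses the class after the loss. The next two results show that neither feature is needed for an unbounded gap.

**Theorem 4** (Gaussian Noise). *For all $n$, $d\ge2$, $M\ge2m$ and every loss $\ell$, there are classes with variances in $[m,M]$ and a distribution with $U\sim\mathcal N(0,1)$ independent of $X$, satisfying Assumption 1 with $K=3$, such that*

$$\mathbb E\,\mathcal E_\ell\ge c\,(1\wedge Ld/n).$$

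At $n\asymp Ld$, every loss therefore has constant worst-case error in the Gaussian model, while Theorem 3(a) gives error $O(\log L/L)$.

**Theorem 5** (Tailored Losses and Penalties). *Let $J=\lfloor\log_2(M/m)\rfloor\ge1$ and $\mathcal X=\mathbb Z_{J+1}$. The class of functions*

$$h_k(x)=m\,2^{(k+x)\bmod(J+1)},\qquad k\in\mathbb Z_{J+1},$$

*has pseudo-dimension at most two. For every $n\le J$ and every real function $\Lambda(k,x,y)$, there is a distribution with $\mu^\star=0$, $v^\star\in\{h_k\}$ and $U^2\le2$ for which the following holds. With probability at least $1/(4e)$, some minimizer $k$ of $\sum_{i\le n}\Lambda(k,X_i,Y_i)$ gives a function $h_k$ that is wrong by a factor of at least two at every $x$.*

Any deterministic penalty on $k$ can be absorbed into $\Lambda$. On this class, additive criteria need a sample size linear in the *number* of hypotheses. Theorem 3(a) reaches any fixed accuracy with a sample size independent of that number.

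## 5 CONCLUSION & FUTURE WORKS

For recovering aleatoric uncertainty in relative error, NLL is an optimal loss up to constants. The remaining factor $\log(M/m)$ is the cost of scoring each hypothesis separately, and a relative floor removes it.

These are worst-case statements for well-specified classes, and we make no claim that the min-max problem can be solved efficiently. The lower bounds do not cover losses that are updated from the data, such as the stop-gradient scheme of Seitzer et al. (2022). Theorem 4 concerns the joint error of mean and variance, and we have not shown that its rate is sharp.

## A TECHNICAL LEMMAS

### A.1 A Quadratic Minorant

The standardized residual $(y-\mu)/\sqrt v$ couples two unbounded classes, so Lemma 1 does not apply to it. We instead bound the comparison from below by a function of bounded monotone transforms of $\mu$ and of $v$ separately.

Fix $\lambda\ge2$, and note that $\log(3\lambda)\le\lambda$. At a point $x$, put $s=\log(v/v^\star)$ and $u=(\mu-\mu^\star)/\sqrt{v^\star}$. Define

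$$(t,a)=\begin{cases}(2,\,0),&s\ge2,\\ (s,\,e^{-s}),&-\log(3\lambda)\le s<2,\\ (-\lambda,\,3\lambda),&s<-\log(3\lambda),\end{cases}\qquad W=\begin{cases}(U-[u]_2)^2,&|u|\le2,\\ 3-[u]_2U,&|u|>2.\end{cases}$$

Let $Q_\theta=t+aW-U^2$ and $\alpha=\mathbb E[Q_\theta\mid X]$.

**Lemma 3.** *Under Assumption 1,*

$$D_\lambda(\theta,\theta^\star)\ge Q_\theta,\qquad \alpha\ge c\,\big(1\wedge(u^2+s^2)\big),\qquad \mathbb E[Q_\theta^2\mid X]\le40K\lambda\,\alpha .$$

*Proof.* Substituting $y-\mu=\sqrt{v^\star}(U-u)$ gives

$$D_\lambda(\theta,\theta^\star)=[s]_\lambda+e^{-(s\vee(-\lambda))}(U-u)^2-e^{-(s-\lambda)_+}U^2\ \ge\ t+a(U-u)^2-U^2. \tag{3}$$

If $|u|>2$, then $(U-u)^2\ge2\,\mathrm{sgn}(u)(u-U)-1\ge3-[u]_2U$. This proves the first claim.

Let $g=t+a-1$. In all three ranges of $s$,

$$\frac{1\wedge s^2}{2e^2}\le g\le4\lambda,\qquad (a-1)^2\le6\lambda g,\qquad g+a\ge\frac12. \tag{4}$$

In the first range $g=1$, and in the third $g=2\lambda-1\ge3\lambda/2$, so (4) is immediate there. In the middle range, $g\le1+3\lambda$, and Taylor's theorem gives $g=e^{-s}-1+s\ge s^2/(2e^2)$. Moreover, in that range,

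$$g=\int_1^a\frac{z-1}{z}\,dz\ge\frac{(a-1)^2}{2(1\vee a)}\ge\frac{(a-1)^2}{6\lambda},\qquad g+a=s+2e^{-s}-1\ge\log2 .$$

Now write $Q_\theta=\alpha+\beta U+\gamma(U^2-1)$, where

$$(\alpha,\beta,\gamma)=\begin{cases}(g+au^2,\ -2au,\ a-1),&|u|\le2,\\ (g+2a,\ -a[u]_2,\ -1),&|u|>2.\end{cases}$$

In both cases $\alpha\ge g+a(1\wedge u^2)\ge\max\{g,(1\wedge u^2)/2\}$, which gives the second claim.

From (4) and $a\le3\lambda$ we also get $\alpha\le16\lambda$, $\beta^2\le12\lambda\alpha$ and $\gamma^2\le6\lambda\alpha$. For $|u|>2$, the last inequality uses $\alpha\ge1/2$. Hence

$$\mathbb E[Q_\theta^2\mid X]\le\alpha^2+2\beta^2+2(K-1)\gamma^2\le(28+12K)\lambda\alpha\le40K\lambda\alpha .\qquad\square$$

### A.2 Tools for the Lower Bounds

From now on, $J=\lfloor\log_2(M/m)\rfloor$ and $v_i=2^im$ for $0\le i\le J$. Note that $J\ge L/2$.

**Lemma 4** (One Doubling). *Fix $v>0$ and $G:\mathbb R\to\mathbb R$. Let $P^+$ be uniform on $\{\pm\sqrt{2v}\}$, and let $P^-=\frac12P^++\frac12\delta_0$. These laws have variances $2v$ and $v$, and both satisfy $U^2\le2$. One of the following holds for i.i.d. draws $Y_i$.*

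1. *For every $N\ge0$, under $P^+$, $\sum_{i\le N}G(Y_i)\ge0$ with probability at least $1/2$.*
2. *For every $N\ge0$, under $P^-$, $\sum_{i\le N}G(Y_i)\le N\max\{G(0),0\}$ with probability at least $1/2$.*

*Proof.* Let $\bar G$ be the average of $G(\pm\sqrt{2v})$. Given that $z$ of the draws are zero, the sum is symmetric about $zG(0)+(N-z)\bar G$. So alternative 1 holds if $\bar G\ge0$, and alternative 2 holds otherwise. $\square$

**Spike classes.** Split a set, called a *block*, into a *main part* and a *side part*. A spike class consists of a function $f^\star$ and some *rivals*. All rivals coincide on the main part. On the side part, each rival differs from $f^\star$ at no more than one point.

**Lemma 5.** *The product of spike classes on $B$ disjoint blocks has pseudo-dimension at most $B$.*

*Proof.* It suffices to show that no two pairs $(x,t),(x',t')$ in one block are shattered. If $x=x'$, at most three sign patterns occur. If both points are main, at most two occur. If they are distinct side points, no function differs from $f^\star$ at both.

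Finally, suppose that $x$ is main, $x'$ is a side point, and both signs occur at $x$. Then the sign of $f^\star$ at $x$ is taken by $f^\star$ alone, so it occurs with only one sign at $x'$. $\square$

For a product class, ERM minimizes separately in each block. If several blocks each have a wrong minimizer, one global minimizer is wrong in all of them.

The last lemma is an instance of the fourth moment method (Berger, 1997).

**Lemma 6.** *Let $\Sigma$ be a sum of independent variables in $[-\tau,\tau]$, with $\mathbb E\Sigma\le\tau/4$. Then $\mathbb P(\Sigma\le\tau)\ge1/76$.*

*Proof.* The case $\tau=0$ is trivial. Let $V=\Sigma-\mathbb E\Sigma$ and $\sigma^2=\mathbb EV^2$. If $\sigma\le\tau/2$, Chebyshev's inequality gives $\mathbb P(\Sigma>\tau)\le4/9$.

Otherwise $\mathbb EV^4\le3\sigma^4+4\tau^2\sigma^2\le19\sigma^4$. By the Hölder and Cauchy–Schwarz inequalities,

$$\frac{\sigma^2}{19}\le\frac{\sigma^6}{\mathbb EV^4}\le(\mathbb E|V|)^2=4(\mathbb EV_-)^2\le4\sigma^2\,\mathbb P(V<0).\qquad\square$$

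## B PROOFS FOR MAIN RESULTS

### B.1 Proof of Proposition 1

Let $b=40K\lambda$ and $f_\theta=[Q_\theta]_b/b\in[-1,1]$. Since $[q]_b\ge q-q^2/(4b)$, Lemma 3 gives $Pf_\theta\ge3\mathbb E\alpha/(4b)$ and $Pf_\theta^2\le\mathbb E\alpha/b$. Therefore

$$Pf_\theta^2\le2Pf_\theta,\qquad c\,\mathcal E(\theta)\le b\,Pf_\theta,\qquad b f_\theta\le T_\lambda(\theta,\theta^\star). \tag{5}$$

*Entropy.* Consider the five functions of $x$

$$(\phi_{\theta,1},\dots,\phi_{\theta,5})=\big(t/\lambda,\ a/\lambda,\ [u]_2,\ \mathbf 1\{u>2\},\ \mathbf 1\{u<-2\}\big).$$

Each takes values in $[-3,3]$. At every $x$, each is a monotone function of $v(x)$ or of $\mu(x)$, so it ranges over a class of pseudo-dimension at most $d$.

The function $Q_\theta/\lambda$ is a polynomial of bounded degree in these five coordinates, with coefficients bounded by $C(1+U^2)$. Hence

$$|f_\theta-f_{\theta'}|\le F\sum_{k=1}^5|\phi_{\theta,k}-\phi_{\theta',k}|,\qquad F=C(1+U^2)/K .$$

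Apply Lemma 1 to each coordinate, with the measure $F\,dP_n/P_nF$ and $\varepsilon=d/(5nP_nF)$. Intersecting the partitions splits $\{f_\theta\}$ into $\mathcal N$ sets of $L_1(P_n)$-diameter at most $d/n$, where $\log\mathcal N\le Cd\log(e+nP_nF/d)$. Since $PF\le C/K$, Jensen's inequality gives

$$\mathbb E\log\mathcal N\le H:=Cd\log\big(e+n/(Kd)\big).$$

*Localization.* Let $\mathcal G_r=\{f_\theta:Pf_\theta^2\le r\}$, which contains $f_{\theta^\star}=0$, and let $\mathcal R=\mathcal R_n(\mathcal G_r)$. Symmetrization and contraction give $\mathbb E\sup_{\mathcal G_r}P_nf^2\le r+4\mathcal R$.

Choose one element of $\mathcal G_r$ from each cell that meets it. The maximal inequality for finitely many Rademacher sums, followed by Cauchy–Schwarz, yields

$$\mathcal R\le \frac dn+\sqrt{\frac{2(r+4\mathcal R)H}{n}},\qquad\text{so}\qquad \mathcal R\le C\Big(\sqrt{\frac{rH}n}+\frac Hn\Big).$$

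Thus Lemma 2 applies with $r^*\le CH/n$. Multiply its conclusion by $b/2$, and use (5) and $bH/n\le C\lambda r_n$. $\square$

### B.2 Proofs of Theorems 1 and 3(a)

Suppose $U^2\le K$. By (3), $D_\lambda(\theta,\theta^\star)\ge-\lambda-K\ge-40K\lambda$. Hence $T_\lambda(\theta,\theta^\star)\le D_\lambda(\theta,\theta^\star)$, and Proposition 1 also holds with $D_\lambda$.

For Theorem 1, take $\lambda=L$. The floors are inactive because $e^{-L}M\le m$, so $D_L$ is the plain NLL difference. Then $P_nD_L(\widehat\theta,\theta^\star)\le1/n$, and the result follows.

For Theorem 3(a), take $\lambda=2$ and work on the event of Proposition 1. By antisymmetry and $\mathcal E\ge0$, every $\theta'$ satisfies $P_nT_2(\theta^\star,\theta')\le Cr_{n,\delta}$. Hence

$$P_nT_2(\widehat\theta,\theta^\star)\le\sup_{\theta'}P_nT_2(\widehat\theta,\theta')\le\sup_{\theta'}P_nT_2(\theta^\star,\theta')+\frac1n\le Cr_{n,\delta}.$$

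Proposition 1 at $\widehat\theta$ completes the proof. The same argument with $D_2$ proves Remark 3. $\square$

### B.3 Proof of Theorem 3(b)

We use a standard sparse construction; compare Massart and Nédélec (2006). Put

$$w=\frac n{Kd},\qquad R=4+\lfloor\sqrt w\rfloor,\qquad p=\min\Big\{\frac1{dR},\frac{K\log R}{8n}\Big\}.$$

Take $d$ blocks of $R$ points, each point having mass $p$, and put the remaining mass on one extra point. The variance is $2m$ at one unknown point in each block, and $m$ elsewhere. This class has pseudo-dimension at most $d$.

At a point of variance $v$, let $Y$ be uniform on $\{\pm\sqrt{Km}\}$ with probability $v/(Km)$, and zero otherwise. Then $U^2\le K$. The Kullback–Leibler divergence of the law with variance $2m$ from the law with variance $m$ is at most their $\chi^2$-divergence, which is $1/(K-1)\le2/K$.

Choose the unknown points independently and uniformly. Fix a block and condition on the other blocks' unknown points. Comparing with the distribution that has variance $m$ throughout this block, the mutual information between its unknown point and the sample is at most $2np/K\le\frac14\log R$. By Fano's inequality and $R\ge4$, any guess of that point is wrong with probability at least $1/4$.

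Take as the guess a maximizer of $\widehat v$ in the block. If it is wrong, then $|\log(\widehat v/v^\star)|\ge\frac12\log2$ at the guessed point or at the true one. The expected error is therefore at least

$$c\,dp=c\min\{1/R,\ \log R/(8w)\}\ge c\,(1\wedge r_n).\qquad\square$$

### B.4 Proof of Theorem 2

Let $w=n/(Kd)$, and let $w_0$ be a sufficiently large universal constant. If $w<w_0$, Theorem 3(b) already gives a constant lower bound. Assume $w\ge w_0$.

*The least sensitive scale.* For $0\le i<J$, let $G_i(y)=\ell(v_{i+1},0,y)-\ell(v_i,0,y)$. Choose $j$ minimizing $G_j(0)$, and put $g=G_j(0)$. Telescoping gives

$$\ell(v_J,0,0)-\ell(v_0,0,0)\ge Jg. \tag{6}$$

Apply Lemma 4 to $v_j$ and $G_j$. Suppose that alternative 1 holds, or that alternative 2 holds with $g\le0$. Take a one-point domain and the class $\{v_j,v_{j+1}\}$. Under $P^+$ or $P^-$ respectively, the wrong hypothesis is a minimizer with probability at least $1/2$, and we are done. So assume alternative 2 and $g>0$.

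*The instance.* Put

$$R=\Big\lceil\frac{2w}{\log w}\Big\rceil,\qquad \nu=\frac n{2dR}\in\Big[\frac{K\log w}8,\frac{K\log w}4\Big],\qquad \pi=\min\Big\{\frac12,\frac{J\nu d}{16n}\Big\}.$$

Take $d$ blocks, each containing:

- one main point of mass $\pi/d$, with response law $P^-$ and variance $v_j$;
- $R$ side points of mass $1/(2dR)$ each, with variance $v_J$, where $Y$ is uniform on $\{\pm\sqrt{Kv_J}\}$ with probability $1/K$ and zero otherwise.

The remaining mass goes to a point with response law $P^-$, at which all hypotheses are correct.

Each block has $R$ rivals. A rival equals $v_{j+1}$ at the main point, $v_0$ at one side point, and $v_J$ at the other side points. Let $\mathcal F_v$ be the product of these spike classes. By Lemma 5, Assumption 2 holds.

*Failure in a block.* Fix a block and consider three events.

(i) The number $n_0$ of observations at the main point is at most $J\nu/4$. By Markov's inequality this fails with probability at most $1/4$.

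(ii) Some side point has no nonzero response. Let $q=\nu/(Kn)\le1/2$. A given side point has this property with probability $(1-q)^n\ge e^{-2\nu/K}\ge w^{-1/2}$. These events are nonpositively correlated, since $(1-2q)^n\le(1-q)^{2n}$. By Chebyshev's inequality, (ii) fails with probability at most $\sqrt w/R\le1/8$.

(iii) The first such point has at least $\nu/4$ zero responses. Given all observations with nonzero response, the zero counts at the side points are exchangeable. So the probability that (ii) holds and (iii) fails is at most the probability that a fixed side point has fewer than $\nu/4$ zeros. That count is binomial with mean $(1-1/K)\nu\ge\nu/2$. Chebyshev's inequality bounds the probability by $8/\nu\le1/8$.

All three events hold with probability at least $1/2$. They are determined by the covariates and the side responses. Condition on these, and apply alternative 2 to the main responses. With overall probability at least $1/4$, the rival whose spike is at the point in (iii) has, by (6), excess total loss at most

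$$n_0g-\frac\nu4Jg\le0 .$$

The block then has a rival among its minimizers, and each rival contributes at least $(\pi/d)\log^22$ to $\mathcal E$. Summing over blocks gives

$$\mathbb E\,\mathcal E_\ell\ge\tfrac14\pi\log^22\ge c\,(1\wedge Lr_n).\qquad\square$$

### B.5 Proof of Theorem 4

Put $B=\lfloor d/2\rfloor\wedge n$, $N=n/B\ge1$ and $\eta=1/100$.

*A chain of correct forecasts.* Let $\zeta_0,\dots,\zeta_{J+1}$ be independent centered Gaussians with $\operatorname{Var}\zeta_0=m$ and $\operatorname{Var}\zeta_{i+1}=v_i$. Set

$$Y=\sum_{l=0}^{J+1}\zeta_l,\qquad \mu_i=\sum_{l>i}\zeta_l\qquad(0\le i\le J).$$

Then $Y-\mu_i\sim\mathcal N(0,v_i)$ is independent of $(\mu_i,\dots,\mu_J)$, and $(\mu_i,Y)$ has a density on $\mathbb R^2$.

*Normalizing the loss.* There is a finite set $S\subset\mathbb R$ such that the variables

$$A_i=\ell(v_i,\mu_i,Y)-\min_{a\in S,\ 0\le l\le J}\ell(v_l,a,Y)$$

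satisfy $\mathbb P(A_i<0)\le\eta/N$ for all $i$.

To see this, draw $a_1,a_2,\dots$ i.i.d. from $\mathcal N(0,1)$, independently of the $\zeta_l$. A distribution function evaluated at its own random variable is almost surely positive. So for each $i$ and $y$, and for Lebesgue-almost every $\mu$, the event $\ell(v_i,a_1,y)\le\ell(v_i,\mu,y)$ has positive probability. Hence, almost surely, some $a_r$ satisfies $\ell(v_i,a_r,Y)\le\ell(v_i,\mu_i,Y)$. With $S=\{a_1,\dots,a_r\}$, the sum $\sum_i\mathbb P(A_i<0)$ therefore tends to zero as $r\to\infty$. Fubini's theorem supplies a suitable fixed $S$.

Let $\tau\ge0$ be the smallest number such that $\mathbb P(A_i>\tau)\le\eta/N$ for all $i$. Some index $k$ satisfies

$$\mathbb P(A_k\ge\tau)\ge\eta/N. \tag{7}$$

This follows from minimality if $\tau>0$, and from the choice of $S$ if $\tau=0$.

Put $\bar A_i=(A_i\vee0)\wedge\tau$. By telescoping, some $j<J$ satisfies

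$$\mathbb E[\bar A_{j+1}-\bar A_j]\le\tau/J. \tag{8}$$

*The instance.* Let $\pi=\frac1{16}(1\wedge J/N)$, and take $B$ blocks of the following form.

- The main part is a copy of $\mathbb R^2$ with mass $\pi/B$. Observations there have the law of $((\mu_j,\mu_{j+1}),Y)$. At $x=(x_1,x_2)$, the true mean and variance are $(x_1,v_j)$, and the rival values are $(x_2,v_{j+1})$.
- The side part is a copy of $\mathbb R$ with mass $(1-\pi)/B$. Observations there have the law of $(\mu_k,Y)$, and the truth at $x$ is $(x,v_k)$. A rival mean may take any value in $S$ at one side point. A rival variance may take any value $v_l$ at one side point.

Let $\mathcal F_\mu$ and $\mathcal F_v$ be the corresponding products of spike classes. By Lemma 5, their pseudo-dimensions sum to at most $2B\le d$. They have finitely many restrictions to any sample, so minimizers exist. Given $X$, the standardized noise is $\mathcal N(0,1)$.

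*Failure in a block.* Fix a block. By Markov's inequality, with probability at least $3/4$ its main part receives $n_0\le(N\wedge J)/4$ observations. Condition on such a set of indices.

On these observations, a pair consisting of a rival mean and a rival variance has excess total loss $\sum(A_{j+1}-A_j)$. This is at most $\sum(\bar A_{j+1}-\bar A_j)$, unless some observation has $A_{j+1}>\tau$ or $A_j<0$. That exception has probability at most $2n_0\eta/N\le1/200$. By (8) and Lemma 6, the excess is at most $\tau$ with probability at least $1/76-1/200>0$.

Conditionally, the other observations are independent of these and of each other, and there are at least $n/2$ of them. By (7), each falls in this block's side part and has $A_k\ge\tau$ with probability at least $\eta/(2BN)=\eta/(2n)$. So at least one does so with probability at least $1-e^{-\eta/4}$.

Almost surely, no other observation shares its location. Placing both spikes there, at the values attaining the minimum in the definition of $A_k$, lowers the total loss by at least $\tau$. Thus, with probability at least $c$, the block has a minimizer other than the true pair.

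Such a minimizer has a rival variance or a rival mean. On the main part, the first gives $\log^2(v/v^\star)=\log^22$, and the second gives $(\mu-\mu^\star)/\sqrt{v^\star}\sim\mathcal N(0,1)$. Either contributes at least $\pi/(4B)$ to $\mathcal E$. Summing over blocks gives $\mathbb E\,\mathcal E_\ell\ge c\pi\ge c(1\wedge Ld/n)$. $\square$

### B.6 Proof of Theorem 5

For each $(x,t)$, the set $\{k:h_k(x)>t\}$ is an arc of the cycle $\mathbb Z_{J+1}$. Three arcs produce at most six membership patterns, so the pseudo-dimension is at most two.

Distinct hypotheses differ by a factor of at least two everywhere. It therefore suffices to show that, with the stated probability, the truth is not the unique minimizer.

Let $G_k(x,y)=\Lambda(k+1,x,y)-\Lambda(k,x,y)$. Summing around the cycle gives $\sum_k\sum_xG_k(x,0)=0$, so we can fix $k$ with $\sum_xG_k(x,0)\le0$.

There is one point $x_1$ with $h_k(x_1)=v_J$, and $h_{k+1}=2h_k$ at the other $J$ points. Among those points, let $x_0$ minimize $G_k(x_0,0)$, and call the minimum $g$. Then $G_k(x_1,0)\le-Jg$.

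Apply Lemma 4 with $v=h_k(x_0)$ and $G=G_k(x_0,\cdot)$. Under alternative 1, take $X=x_0$, response law $P^+$ and truth $h_{k+1}$. Under alternative 2 with $g\le0$, take $X=x_0$, response law $P^-$ and truth $h_k$. In both cases the truth fails to be the unique minimizer with probability at least $1/2$.

It remains to treat alternative 2 with $g>0$. Let the truth be $h_k$. Put mass $1/n$ on $x_1$ and the rest on $x_0$, and at each point use the law $P^-$ with variance $h_k(x)$. With probability $\frac12(1-1/n)^{n-1}\ge1/(2e)$, exactly one observation falls on $x_1$ and its response is zero. Given this, with probability at least $1/2$,

$$\sum_{i=1}^nG_k(X_i,Y_i)\le(n-1)g-Jg<0 .$$

So $h_{k+1}$ beats the truth with probability at least $1/(4e)$. $\square$
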